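Claude

*Autonomous unpublished manuscript*

PAPER

# A Reversibility Criterion for Recovery from Quantizer Saturation in Distributed Gradient Descent

**SUMMARY** This paper determines on which fixed, strongly connected networks distributed gradient descent with a finite-level zoom-in encoder recovers from saturation. Let the step-size and the zoom-in parameter be proportional to $(k+1)^{-\delta}$ with $1/2<\delta<1$, and let the dimension be at least two. We show that the decoded estimates reach consensus for all initial states of the agents and decoders, and for all objective functions with bounded gradients, if and only if the weight matrix is reversible. Every violation of reversibility, however small, admits an instance whose disagreement reaches the largest possible order $k^{2-\delta}$ infinitely often. The gradients in this instance are bounded and smooth but need not be globally Lipschitz. The same criterion decides global convergence of the consensus iteration with a clipping encoder of constant range, which involves no gradients. On the directed triangle, divergence occurs for every choice of objective functions with bounded gradients.

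***key words:*** *multiagent system, distributed nonconvex optimization, quantizer saturation, directed network*

## 1. Introduction

Agents that cooperate over digital channels can exchange only finitely many bits per iteration. A standard remedy is to quantize the difference between the current estimate and its last decoded value, and to shrink the scale of the quantizer over time. Carli et al. studied consensus with encoders that zoom in and out [2]. Li et al. showed that three levels and a prescribed zoom-in schedule suffice when the initial states have a known bound [3]. Yi and Hong applied this technique to convex optimization [4], and directed networks were considered in [5], [6]. For nonconvex problems, Yoshida et al. proposed a gradient descent algorithm that works with three levels under symmetric weights, and left more general networks as future work [1]. Compressors with a bounded input range were also treated in [7], [8].

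The usual analysis of a prescribed zoom-in schedule chooses the parameters so that the quantizer never saturates. It gives no information once a bound is misjudged or a state is disturbed. Olshevsky obtained consensus with ternary messages from arbitrary initial values on undirected graphs, but changed the update by using a vanishing gain and suspending links whose decoded values are inaccurate [9]. Detailed balance has been used as a sufficient condition in the related problem of actuator saturation [10]. To our knowledge, the networks on which the unmodified update survives saturation have not been characterized.

The main contribution of this paper is such a characterization. Without saturation, consensus needs only strong connectivity. With saturation, a guarantee for all initial states also needs reversible weights, which for a doubly stochastic matrix means exact symmetry. We prove that reversibility is necessary and sufficient in two settings:

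- consensus of the decoded estimates in the algorithm of [1], over all initial states and all objective functions with bounded gradients, when the dimension is at least two and both schedules have the same exponent in $(1/2,1)$;
- global convergence of the consensus iteration with a clipping encoder of constant range.

The main difficulty is necessity, because an arbitrarily weak asymmetry in an arbitrary network must be turned into unbounded growth. We reduce the network to three agents and exhibit two oscillations that exchange energy. The exchange creates energy when the weights are not reversible and the phases are suitably chosen. The proof uses several classical ideas: a Lyapunov function of Lur'e type [11], Kron reduction [12], the prescription of itineraries in strongly twisting maps [13], and barriers for monotone recurrences [14]. The forms that we need are proved below.

Section 2 describes the problem and the algorithm. Section 3 proves the criterion. Section 4 illustrates it with three agents, and Section 5 gives conclusions.

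## 2. Problem Formulation

Let $\mathbf 1$ be the all-one vector and $\mathbf 1^\perp$ its orthogonal complement. We write $\mathrm{sat}_\ell(u)=\max\{-\ell,\min\{\ell,u\}\}$, and scalar maps act on vectors elementwise. The disagreement of $w=(w_1,\ldots,w_n)$ is $\mathrm{osc}(w)=\max_{i,j}\|w_i-w_j\|$. Sets used as subscripts select subvectors and submatrices. The letters $c$ and $C$ denote positive constants that may change between occurrences.

### 2.1 Nonconvex Optimization

The agents $i\in\mathcal V=\{1,\ldots,n\}$ hold possibly nonconvex functions $f_i:\mathbb R^p\to\mathbb R$ and seek a common critical point of $\sum_i f_i$. We study consensus, which is a prerequisite for this task.

**Assumption 1:** Each $f_i$ is differentiable, and $\|\nabla f_i(x)\|\le C_g$ for all $x\in\mathbb R^p$.

**Assumption 2:** The weight matrix $A=[a_{ij}]$ is nonnegative, $A\mathbf 1=\mathbf 1$, and $a_{ii}>0$ for all $i$. Its directed graph is strongly connected.

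Let $\pi$ be the positive probability vector with $\pi^\top A=\pi^\top$, and let $\pi_{\min}=\min_i\pi_i$. The matrix $A$ is *reversible* if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. The links are *bidirectional* if $a_{ij}>0$ implies $a_{ji}>0$.

### 2.2 Distributed Quantized Algorithm

For an integer $K\ge1$, let $q(x)$ be the element of $\{-K,\ldots,K\}$ nearest to $x$, with ties broken toward zero. The algorithm of [1] is

$$w_i^Q[k]=w_i^Q[k-1]+h[k]\,q\!\left(\frac{w_i[k]-w_i^Q[k-1]}{h[k]}\right),\tag{1}$$

$$w_i[k+1]=w_i[k]-d\sum_{j=1}^na_{ij}(w_i^Q[k]-w_j^Q[k])-\alpha[k]\nabla f_i(w_i[k]).\tag{2}$$

Agent $i$ transmits only the output of $q$, from which its neighbors compute the decoded estimate $w_i^Q[k]$. The *initial state* consists of all $w_i[0]$ and $w_i^Q[-1]$.

**Assumption 3:** We have $0<d\le1$, $h[k]=H(k+1)^{-\delta}$, and $\alpha[k]=\alpha_0(k+1)^{-\delta}$, where $H,\alpha_0>0$ and $0<\delta<1$.

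Set $\ell_k=Kh[k]$, $\Lambda=d(I-A)$, $\Pi=\mathrm{diag}(\pi)$, and $L=\Pi\Lambda$. The matrix $L$ has zero row and column sums, and it is symmetric exactly when $A$ is reversible.

Fix one of the $p$ components, and collect the estimates and decoded estimates in $w_k,z_k\in\mathbb R^n$. Then

$$z_k=z_{k-1}+v_k,\qquad w_{k+1}=w_k-\Lambda z_k+g_k,\tag{3}$$

where $v_k=h[k]q((w_k-z_{k-1})/h[k])$ and $\|g_k\|_\infty\le C_g\alpha[k]$. We also consider (3) with the *clipping encoder*

$$v_k=\mathrm{sat}_{\ell_k}(w_k-z_{k-1}),\tag{4}$$

which saturates but does not round.

## 3. Convergence Analysis

### 3.1 Reversible Weights

We begin with the sufficiency of reversibility.

**Theorem 1:** Let Assumptions 1–3 hold and let $A$ be reversible. For every initial state, the following statements hold.

(a) If $\delta>1/2$, then $\mathrm{osc}(w^Q[k])\to0$.

(b) If $\delta\le1/2$ and $\kappa:=d+\alpha_0C_g/(KH)<\pi_{\min}/2$, then $\mathrm{osc}(w[k])$ and $\mathrm{osc}(w^Q[k])$ are $O(h[k])$.

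*Proof:* Let $u_k=w_k-z_k$, $\Psi_k(u)=\max\{|u|-h[k]/2,0\}$, and

$$V_k=\ell_k\sum_i\pi_i\Psi_k(u_{k,i}),\qquad W_k=V_k+\tfrac12z_k^\top Lz_k.$$

For $v\in\mathbb R^n$, we have

$$\tfrac12v^\top Lv=\tfrac d4\sum_{i,j}\pi_ia_{ij}(v_i-v_j)^2\le d\sum_i\pi_i(1-a_{ii})v_i^2.\tag{5}$$

Write $u,u',v,\ell,\Psi$ for $u_{k,i},u_{k+1,i},v_{k+1,i},\ell_{k+1},\Psi_{k+1}$. Then $u'-u+v=(g_k-\Lambda z_k)_i$, and we claim that

$$\ell(\Psi(u')-\Psi(u))\le v(u'-u+v)-\ell^2\,1_{\{\Psi(u')>0\}}.$$

If $\Psi(u')>0$, then $v=\ell\,\mathrm{sgn}\,u'$ and the claim follows from the convexity of $\Psi$. Otherwise, the right-hand side is at least $|v|(|v|-h[k+1]-\Psi(u))\ge-\ell\Psi(u)$, because $v$ is a multiple of $h[k+1]$.

We sum the claim with weights $\pi_i$ and use (5). Since $L$ is symmetric, the terms $v_{k+1}^\top Lz_k$ cancel, and we obtain

$$W_{k+1}\le W_k-\Big(1-\frac{\ell_{k+1}}{\ell_k}\Big)V_k+\ell_k^2\big(\kappa+o(1)-\pi_{\min}1_{\{V_{k+1}>0\}}\big).\tag{6}$$

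(a) Here $\sum_k\ell_k^2<\infty$. Thus $W_k$ converges, $\Lambda z_k$ is bounded, and $\sum_{k\ge1}V_k/k<\infty$. Since $1/\ell_k=o(k)$, there is a sequence of windows $[k,k+1/\ell_k]$, with $k\to\infty$, on which the mean of $\ell_k\|u_j\|$ tends to zero. This quantity changes by $O(\ell_k)$ per step, so its maximum on these windows also tends to zero. For fixed $\epsilon\in(0,1)$ and $m=\lfloor\epsilon/\ell_k\rfloor$, (3) gives

$$\ell_k(u_{k+m}-u_k)=-\epsilon\Lambda z_k+O(\epsilon^2)+o(1).$$

As $\epsilon$ is arbitrary, $\Lambda z_k\to0$ along these windows. Hence $\lim_kW_k=0$.

(b) If $V_{k+1}=V_{k+2}=0$, then (3) gives $\Lambda z_{k+1}=O(\ell_k)$, so $W_{k+2}=O(\ell_k^2)$. Otherwise, we apply (6) twice. For large $k$, it follows that

$$W_{k+2}\le\max\{C\ell_{k+2}^2,\ W_k-c\ell_k^2\}.$$

Since $\sum_k\ell_k^2=\infty$ and $\ell_k^2-\ell_{k+2}^2=o(\ell_k^2)$, we eventually have $W_k\le C\ell_k^2$. Therefore, $u_k$ and $\mathrm{osc}(z_k)$ are $O(\ell_k)$. □

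### 3.2 Nonreversible Weights

In this subsection, $A$ satisfies Assumption 2 and is not reversible. We use Assumption 3 but also allow $\delta=0$. The first lemma locates the asymmetry in three agents.

**Lemma 1:** The agents can be numbered so that, for $\mathcal B=\{1,2,3\}$ and $\mathcal S=\mathcal V\setminus\mathcal B$,

$$L_{\mathcal{BB}}-L_{\mathcal{BS}}L_{\mathcal{SS}}^{-1}L_{\mathcal{SB}}=m_0M,\qquad m_0>0,\quad M_{33}=1,$$

where $M$ has rank two and zero row and column sums. The numbers $\sigma=M_{32}-M_{31}$ and $\tau=M_{23}-M_{13}$ are distinct, and $(1,-1,\tau)M=b(1,-1,0)$ with $b>0$. Moreover, one of the following cases holds.

- (I) $0<|\sigma|<1$.
- (II) $\sigma=0$, $\tau<0$, and $b\in\{1,3/4\}$.
- (III) $(Ms)_i=s_i-s_{i+1}$, with indices modulo 3.

If the links are bidirectional, case (I) holds.

*Proof:* The matrix $P=I-\Lambda$ is stochastic and irreducible, so its proper principal submatrices have spectral radius less than one. Hence the proper principal submatrices of $L$ have nonnegative inverses.

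Delete the last row and column of $L$ to obtain $\hat L$. Because of the zero sums, $\hat L$ is not symmetric. Choose $i,j$ with $[\hat L^{-1}]_{ij}\ne[\hat L^{-1}]_{ji}$ and let $\mathcal B=\{i,j,n\}$. The $\{i,j\}$ block of the Schur complement is the inverse of the $\{i,j\}$ block of $\hat L^{-1}$. Thus the Schur complement, which inherits the zero sums, is nonsymmetric and has rank two.

Denote its off-diagonal entries by $-c_{ij}\le0$. We have $c_{ij}>0$ exactly when a path leads from $i$ to $j$ with all interior vertices in $\mathcal S$. By the zero sums, we can number $\mathcal B$ so that $c_{i,i+1}-c_{i+1,i}=\chi>0$ for all $i$ modulo 3.

If the two off-diagonal entries in some row are nonzero and distinct, we call that agent 3 and obtain (I). Otherwise, $p_i=c_{i,i-1}/\chi$ satisfies $p_i\in\{0,p_{i+1}+1\}$ for each $i$. Up to rotation, $(p_1,p_2,p_3)$ is then $(0,0,0)$, $(0,0,1)$, or $(1,0,2)$. In these cases $c_{21}=0<c_{12}$, which excludes bidirectional links.

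Finally, $\sigma=\tau$ would make $M$ symmetric. Direct multiplication gives $b=-2M_{21}+(1-\tau)(1+\sigma)/2\ge0$, and $b\ne0$ because the left kernel of $M$ is spanned by $\mathbf 1^\top$. The first exceptional triple gives (III). The other two give $\sigma=0$, with $(\tau,b)=(-1,1)$ and $(-1/2,3/4)$, respectively. □

The *auxiliary system* is (3) with $g_k=0$, with the clipping encoder on $\mathcal B$, and with $z_{k,\mathcal S}=w_{k,\mathcal S}$. A *relay sequence* with constant $C_0$ is a sequence $x_k,\dot x_k\in\mathbf 1^\perp\subset\mathbb R^3$ satisfying

$$\dot x_{k+1}=\dot x_k-(k+1)^{-\delta}Ms_k,\qquad x_{k+1}=x_k+\dot x_{k+1},\tag{7}$$

where $s_k\in[-1,1]^3$, and $s_{k,i}=\mathrm{sgn}\,x_{k,i}$ whenever $|x_{k,i}|>C_0(k+1)^{1-\delta}$.

**Lemma 2:** Let $k_0\ge0$ and $x,\dot x\in\mathbf 1^\perp$ with $\|\dot x\|\le k_0^{1-\delta}$. There are a trajectory of the auxiliary system for $k\ge k_0$, with $z_{k_0-1,\mathcal B}\in\mathbf 1^\perp$, and a relay sequence starting from $(x,\dot x)$ at time $k_0$. Both depend continuously on $(x,\dot x)$, we have $s_k=v_{k,\mathcal B}/\ell_k$, and

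$$\dot x_k=-\frac{Mz_{k-1,\mathcal B}}{KH},\qquad x_k=\frac{(\Pi w_k)_{\mathcal B}}{m_0KH}+O((k+1)^{1-\delta}),\tag{8}$$

$$\|v_k\|_\infty\le\Big(1+\frac{C_1\delta}{k+1}\Big)\ell_k,\qquad\|z_k\|_\infty\le\max_{k_0-1\le j\le k}\|z_{j,\mathcal B}\|_\infty.\tag{9}$$

All constants, including $C_0$, are independent of $k_0$, $x$, and $\dot x$.

*Proof:* Define $\dot x_k$ by (8) and

$$m_0KHx_k=(\Pi w_k)_{\mathcal B}-L_{\mathcal{BS}}L_{\mathcal{SS}}^{-1}(\Pi w_k)_{\mathcal S}.$$

Then (3) gives (7). The prescribed $\dot x$ determines $z_{k_0-1,\mathcal B}$. We choose $w_{k_0,\mathcal S}=z_{k_0-1,\mathcal S}$ so that $(\Lambda z_{k_0-1})_{\mathcal S}=0$, and then choose $w_{k_0,\mathcal B}$ so that $x_{k_0}=x$. These choices and the subsequent updates are continuous.

We have $z_{k+1,\mathcal S}=(Pz_k)_{\mathcal S}$, and the initial values on $\mathcal S$ are convex combinations of those on $\mathcal B$. This proves the second part of (9). Also,

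$$v_{k,\mathcal S}=\sum_{j=1}^{k-k_0}P_{\mathcal{SS}}^{j-1}P_{\mathcal{SB}}\,v_{k-j,\mathcal B}.$$

The weights are nonnegative, decay geometrically, and sum to at most one in each row. Since $\ell_{k-j}\le\ell_k(1+\delta j^2/k)$ for $1\le j\le k$, the first part of (9) follows.

Consequently, $z_k=O((k+1)^{1-\delta})$. This gives the second part of (8) and, by (4), the sign condition on $s_k$. □

We interpolate relay sequences linearly and rescale them as $(\lambda^{\delta-2}x_{\lambda t},\lambda^{\delta-1}\dot x_{\lambda t})$. Suppose that $\lambda\to\infty$, that $C_0$ is fixed, and that the rescaled starting values are bounded. By the Arzelà–Ascoli theorem and weak compactness of the inputs $s$, a subsequence converges locally uniformly to a solution $(x,\dot x)$ of

$$\ddot x=-h(t)Ms,\quad h(t)=t^{-\delta},\quad s\in[-1,1]^3,\quad s_i=\mathrm{sgn}\,x_i\ \text{ if }x_i\ne0.\tag{10}$$

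The sign condition passes to the limit because the rescaled threshold is $O(1/\lambda)$. We refer to this fact as *compactness*.

For cases (I) and (II), put $y=x_3$, $\xi=x_1-x_2$, and $X=\xi+\tau y$. Since $2x_1=\xi-y$ and $2x_2=-\xi-y$, (10) becomes

$$\begin{aligned}\ddot X&=\mp2bh,&\ddot y&=-h(s_3\mp\sigma)&&\text{if }\pm\xi>|y|,\\ \ddot X&=0,&\ddot y&=-2h\,\mathrm{sgn}\,y&&\text{if }|\xi|<|y|.\end{aligned}\tag{11}$$

We consider a large, slow oscillation of $X$ together with a small, fast oscillation of $y$.

The orbit of $\ddot y=\sigma-\mathrm{sgn}\,y$ with $\dot y^2/2+|y|-\sigma y=1$ has period $2\Theta$, where $\Theta=2\sqrt2/(1-\sigma^2)$. For $\theta\in\mathbb R/2\mathbb Z$, let $Y(\theta)$ and $Z(\theta)$ be its position and velocity at time $\Theta\theta$ after an upward zero crossing. Put

$$R(\theta)=1+2\sigma Y(\theta)>0,\qquad N(\mu)=\frac{2}{\Theta\sqrt{b\mu}}.$$

The point $(-Y/R,-Z/\sqrt R)$ also lies on this orbit, and we denote its phase by $\psi(\theta)$. The map $\psi$ is continuous.

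An *apex* is a time $t$ with $\dot X=0$ and $X\ne0$. After changing the sign of $x$ if necessary, let $X>0$. The data of the apex are

$$E=X,\quad e=\frac{\dot y^2}{2h}+|y|-\sigma y,\quad\mu=\frac eE,\quad T=\sqrt{\frac E{bh}},\quad r=\frac Tt.$$

When $e>0$, we write $(y/e,\dot y/\sqrt{he})=(Y(\vartheta),Z(\vartheta))$ and define $\theta=\vartheta+N(\mu)/2$. This is the predicted phase of $y$ when $X$ next vanishes. Up to sign, $(t,r,\mu,\theta)$ determines the state.

**Lemma 3:** Let $|\sigma|<1$, and consider an apex of a solution of (10) with $r\le\mu^{2/3}$. As $\mu\to0$, the following estimates hold uniformly in $r$ and $\theta$. The next apex occurs at $t'=t+(2+o(1))T$. On $[t,t+5T/2]$, we have $x_1x_2<0$ except within $o(T)$ of $t+T$. The data at $t'$ satisfy

$$\mu'=\mu(R(\theta)+o(1)),\qquad\theta'=\psi(\theta)+N(\mu')+o(1)\pmod2,\tag{12}$$

$$E'/E=1-2\tau\mu Y(\theta)+o(\mu)+O(r),\tag{13}$$

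$$\frac{\sigma(E'-E)+\tau(e'-e)}E=\frac{\sigma-\tau}{\sqrt b}\,\mu^{3/2}\big(Y(\theta)Z(\theta)+o(1)\big)+O(|\sigma|r),\tag{14}$$

$$r'/r\le1+O(\mu)-(1-\delta)r.\tag{15}$$

*Proof:* In the regions $\pm\xi>|y|$, define

$$\hat E=\frac{\dot X^2}{4bh}\pm X,\qquad\hat e=\frac{\dot y^2}{2h}+|y|\mp\sigma y.$$

By (11), these energies change only through $h$, and their logarithmic derivatives lie in $[0,|\dot h|/h]$.

Measure $x$ in units of $E$ and time in units of $\sqrt{E/h(t)}$. Then $E=1$, $e=\mu$, $h=1+O(r)$, and $\dot h=O(r)$. Differentiating $Z(\vartheta)=\dot y/\sqrt{h\hat e}$ gives $\dot\vartheta=\sqrt{h/\hat e}/\Theta+O(r)$, because $|Z'|$ is bounded away from zero. The same formula holds in the opposite region after the sign change.

While $\xi>|y|$, we have $y=O(\mu)$ and $\dot y=O(\sqrt\mu)$. The solution therefore leaves this region at $t_1=t+T+O(\mu+r)$, with $\dot\xi=-2\sqrt b+o(1)$. Its phase at that time is

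$$\theta+O((\mu+r)/\sqrt\mu)=\theta+o(1).$$

Both functions $\xi\pm|y|$ are strictly decreasing near $t_1$. Hence the solution enters the region $-\xi>|y|$ at a time $t_2=t_1+O(\mu)$. On $(t_1,t_2)$ we have $|y|>|\xi|$, so $y$ has constant sign there.

Let $D=|y(t_2)|-|y(t_1)|$ and $\Sigma=y(t_1)+y(t_2)$. On $[t_1,t_2]$, $\xi$ decreases by $|\Sigma|$ and $\dot y=\sqrt\mu(Z(\theta)+o(1))$. Thus

$$\Sigma=2\mu(Y(\theta)+o(1)),\qquad D=b^{-1/2}\mu^{3/2}(Y(\theta)Z(\theta)+o(1)).$$

By the second line of (11), $\dot X^2/(4bh)$ and $\dot y^2/(2h)+2|y|$ change only through $h$ on this interval. Using $X(t_1)=|y(t_1)|+\tau y(t_1)$ and $X(t_2)=-|y(t_2)|+\tau y(t_2)$, we obtain

$$E'-E=D-\tau\Sigma+O(r),\qquad e'-e=-D+\sigma\Sigma+O(\mu r).\tag{16}$$

This proves (13), (14), and the first part of (12).

After the sign change, the phase at $t_2$ is $\psi(\theta)+o(1)$. The next apex occurs at $t_2+T'+O(\mu+r)$, and the phase advances by $N(\mu')/2+o(1)$ until then. This proves the second part of (12). The solution remains in the same region until $t+(3+o(1))T$, which gives the statement about $x_1x_2$.

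Finally, $E'\le E(1+O(\mu))(t'/t)^\delta$. Hence $r'/r\le(1+O(\mu))(t'/t)^{\delta-1}$, and $t'/t=1+(2+o(1))r$ gives (15). □

Equation (16) explains the role of reversibility. Apart from the zoom, each crossing changes the total energy by $(\sigma-\tau)\Sigma$, which vanishes for symmetric $M$. The next lemma selects a trajectory along which the energy grows.

**Lemma 4:** In cases (I) and (II), for every $\beta>0$ and all sufficiently large $k_0$, some trajectory from Lemma 2 satisfies

$$\limsup_{k\to\infty}k^{\delta-2}\|x_k\|>0,\qquad\|z_k\|_\infty\le\beta(k+1)\ell_k\quad(k\ge k_0).\tag{17}$$

*Proof:* We choose a small $\mu_*$, then a small $r_*$, and then a large $k_0$. With $C_2=4\max_\theta\max\{R(\theta),1/R(\theta)\}$, we keep all apexes in the compact region

$$\mu_*/C_2\le\mu\le C_2\mu_*,\qquad r_*/4\le r\le\mu_*^{3/4}.\tag{18}$$

Consider an apex $t\ge k_0$ of a relay sequence with data in (18), and apply compactness with $\lambda=t$. For large $k_0$, the interpolated $\dot X$ is strictly monotone on $[t+3T/2,t+5T/2]$ and has exactly one zero there. This next apex depends continuously on the trajectory. The estimates of Lemma 3 remain valid, since the additional errors tend to zero uniformly on (18) as $k_0\to\infty$.

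We have $r'/r=1+o(1)$, and (15) gives $r'\le r$ when $r\ge\mu_*^{3/4}/2$. Thus the upper bound on $r$ is preserved.

We start from a continuous one-parameter family of apexes at time $k_0$ with $r=r_*$. We construct nested closed parameter intervals $\mathcal I_j$ on which the data $(r_j,\mu_j,\theta_j)$ of the $j$-th apex satisfy (18).

*Case (I).* Fix two nondegenerate closed arcs $\mathcal A_\pm$ on which $\pm\sigma Y>0$ and $\sigma(\sigma-\tau)YZ>0$. We require the following on $\mathcal I_j$:

- $\mu_j$ varies by a factor $1+O(\sqrt{\mu_*})$;
- either $\theta_j$ maps $\mathcal I_j$ onto $\mathcal A_+$ and $\mu_j\le2\mu_*$, or it maps $\mathcal I_j$ onto $\mathcal A_-$ and $\mu_j\ge\mu_*/2$.

Initially, take $\mu_0=\mu_*$ and let $\theta_0$ run through $\mathcal A_+$. By (12), $\mu$ increases on $\mathcal A_+$ and decreases on $\mathcal A_-$, so $\mu_{j+1}$ satisfies (18).

Since $Z\ne0$ on each arc, $R$ has distinct values at its endpoints. Hence $N(\mu_{j+1})$ varies on $\mathcal I_j$ by at least $c/\sqrt{\mu_*}$. By (12), $\theta_{j+1}$ has a continuous real lift equal to $N(\mu_{j+1})+O(1)$. Choose a closed subinterval that this lift maps onto an interval of length 4. There $N(\mu_{j+1})$ varies by $O(1)$, which gives the first requirement. The image contains a lift of each arc, so a further subinterval satisfies the second requirement.

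For the lower bound on $r$, put $\tilde r=r\sqrt{1+\tau\mu/\sigma}$. By (14) and the choice of the arcs,

$$\tilde r'/\tilde r\ge1+c\mu_*^{3/2}-O(r).$$

Choose $r_*$ so that the right-hand side exceeds one whenever $\tilde r\le r_*$. Since $\tilde r'/\tilde r=1+o(1)$ at every apex, the bound $\tilde r\ge r_*/2$ is preserved, and so is (18).

*Case (II).* Now $\psi(\theta)=\theta+1$ and $Y(\theta+1)=-Y(\theta)$. On $[0,1]$, we have $Y=4\theta(1-\theta)$ and $Z=\sqrt2(1-2\theta)$. Let $\varphi$ be the 1-periodic extension of $\theta(1-\theta)(1-2\theta)$ from $[0,1]$. Equations (13) and (14) give

$$N(\mu')=N(\mu)+(2/b)\varphi(\theta)+o(1).$$

Choose $\mu_*$ so that $N_*=N(\mu_*)$ is an odd integer. By (12), we can lift the phases successively and continuously so that

$$\theta_{j+1}=\theta_j+N(\mu_{j+1})-N_*+o(1).$$

Initially, set $\theta_{-1}=0$ and $N(\mu_0)=N_*+\theta_0$. As long as the lifted phases stay in a fixed bounded set, we have $\mu_j=\mu_*(1+o(1))$ and

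$$\theta_{j+1}=\Gamma(\theta_j)-\theta_{j-1}+o(1),\qquad\Gamma(\theta)=2\theta+(2/b)\varphi(\theta).\tag{19}$$

The function $\Gamma$ is increasing, and $\Gamma(1-\theta)=2-\Gamma(\theta)$. Define $\gamma_0,\ldots,\gamma_9$ by the following table, in which the values of $\Gamma$ are rounded down.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $10^3\gamma_j$ for $b=1$ | 3 | 5 | 12 | 41 | 142 | 417 | 772 | 935 | 992 | 1003 |
| $10^3\Gamma(\gamma_j)$ | 11.9 | 19.8 | 47.1 | 154.1 | 458.4 | 914.7 | 1352.4 | 1764.2 | 1968 | 2011 |
| $10^3\gamma_j$ for $b=3/4$ | 3 | 4 | 8 | 28 | 116 | 413 | 822 | 979 | 1003 | 1003 |
| $10^3\Gamma(\gamma_j)$ | 13.9 | 18.5 | 36.8 | 124.5 | 442.0 | 938.4 | 1392.7 | 1905.4 | 2013 | 2013 |

Let $\bar\theta_j$ be 36-periodic with $\bar\theta_j=\gamma_{\min\{|j|,9\}}$ for $|j|\le18$, and let $\underline\theta_j=1-\bar\theta_{j+18}$. The table and the symmetry of $\Gamma$ give

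$$\underline\theta_j<\bar\theta_j,\qquad\bar\theta_{j-1}+\bar\theta_{j+1}<\Gamma(\bar\theta_j),\qquad\underline\theta_{j-1}+\underline\theta_{j+1}>\Gamma(\underline\theta_j).$$

We require that $\theta_j$ map $\mathcal I_j$ onto $[\underline\theta_j,\bar\theta_j]$, and we choose the initial family accordingly. By (19), $\theta_{j+1}>\bar\theta_{j+1}$ where $\theta_j=\bar\theta_j$, and $\theta_{j+1}<\underline\theta_{j+1}$ where $\theta_j=\underline\theta_j$. Continuity therefore provides $\mathcal I_{j+1}$.

It remains to bound $r$ from below. All phases lie in $[-0.003,1.003]$, where $Y\ge-0.012$. In each cycle of 36 apexes, the phase rises from at most $0.003$ to at least $0.997$. Its first value above $0.2$ is at most $\Gamma(0.2)+0.003+o(1)<0.8$, and there $Y\ge0.64$. Hence the values $Y(\theta_j)$ in a cycle sum to at least $0.22$.

By (13), $r'/r=1+|\tau|\mu Y(\theta)+o(\mu)+O(r)$. For sufficiently small $r_*$, a cycle that starts with $r\le r_*$ therefore increases $r$. Within any cycle, $r$ changes by a factor $1+o(1)$. Thus (18) is preserved.

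*Conclusion.* Take a parameter in $\bigcap_j\mathcal I_j$. At all its apexes, $|X|=br^2t^{2-\delta}$ with $r\ge r_*/4$, which proves the first part of (17).

Between apexes, (7) gives $\|\dot x_k\|=O(\mu_*^{3/4}k^{1-\delta})$. By (8), the same bound holds for $\mathrm{osc}(z_{k,\mathcal B})$ and for the initial value $z_{k_0-1,\mathcal B}$. By Lemma 3, $s_{k,1}+s_{k,2}=0$ on all but a fraction $o(1)$ of the steps between consecutive apexes. Therefore, $|z_{k,1}+z_{k,2}|\le o(1)k\ell_k$, where $o(1)$ refers to $\mu_*\to0$. Together with (9), these bounds prove the second part of (17). □

Case (III) needs no selection of phases.

**Lemma 5:** In case (III), fix $C_0$ and a vector $x^0\in\mathbf 1^\perp$ without zero entries. For all sufficiently large $\lambda$, every relay sequence with constant $C_0$, $x_0=\lambda^{2-\delta}x^0$, and $\dot x_0=0$ satisfies $\limsup_kk^{\delta-2}\|x_k\|>0$.

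*Proof:* On $\mathbf 1^\perp$, the angular momentum $\omega=x_{i+1}\dot x_i-x_i\dot x_{i+1}$ does not depend on $i$. Along (10),

$$\dot\omega=h\sum_ix_i(s_i+s_{i+1})\ge0.$$

Put $\Omega=\omega/t^{3-2\delta}$. We first show that every solution with $\omega>0$ has $\limsup_t\Omega\ge c_*$, where $c_*>0$ depends only on $\delta$. For large $t$, we have $\|\dot x\|\le Ct^{1-\delta}$ and $\|x\|\le Ct^{2-\delta}$. Here and in the next three paragraphs, the constants depend only on $\delta$.

Call sector $i$ the region where $x_i$ has the sign opposite to that of the other two entries. Since $\omega>0$, all zeros of the entries are simple, and sector $i$ is entered when $x_{i+1}$ vanishes. Inside it, $|x_{i+1}|$ grows at constant speed, $|x_{i+2}|$ has acceleration $-2h$, and $\dot\omega=2h|x_{i+1}|$. Let $t_j$ be the successive entry times, $\Delta_j=t_{j+1}-t_j$, and $I_j=2\int_{t_j}^{t_{j+1}}h$. Let $\nu_j>0$ be the speed of the entry that vanishes at $t_j$, and write $\omega_j,\Omega_j$ for the values at $t_j$. Then

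$$\nu_{j+1}=\nu_j-\nu_{j-1}+I_j,\qquad\omega_{j+1}=\nu_j\nu_{j+1}\Delta_j\ge\omega_j+\nu_jh(t_{j+1})\Delta_j^2.\tag{20}$$

The motion of $|x_{i+2}|$ gives $h(t_{j+1})\Delta_j^2\le Ct_j^{2-\delta}+Ct_j^{1-\delta}\Delta_j$. Hence $t_{j+1}\le Ct_j$, and (20) yields $1-\omega_j/\omega_{j+1}\ge cI_j/\nu_{j+1}$. Suppose that $I_l\le\nu_{l+1}/2$ for $l=j,j+1,j+2$. From $\nu_{j+2}=I_{j+1}+I_j-\nu_{j-1}$ we get $\nu_{j+2}<\nu_{j+1}$, and then $\nu_{j+3}/2\le\nu_{j+2}-\nu_{j+1}<0$. This contradiction shows that $\omega_{j+3}\ge(1+c)\omega_j$.

Equation (20) also gives $\nu_j\ge h(t_j)\Delta_{j-1}$, and hence $\omega_j\le Ct_j\nu_j^2$. It follows that $\Omega_{j+1}\ge c(\Delta_j/t_j)^2\sqrt{\Omega_j}$. Distinguishing whether or not $t_{j+3}/t_j$ is close to one, we obtain

$$\Omega_{j+3}\ge\min\{(1+c)\Omega_j,\ c\sqrt{\Omega_j}\}.$$

This proves the existence of $c_*$.

We return to relay sequences and write $\Omega[k]$ for the corresponding quantity. For $k\ge\lambda$, the values $k^{\delta-2}x_k$ and $k^{\delta-1}\dot x_k$ are bounded uniformly in $\lambda$. Any scaling limit as $\lambda\to\infty$ starts inside a sector, so it has $\omega>0$ for $t>0$. By compactness, for large $\lambda$ there is a $k\ge\lambda$ with $\Omega[k]\ge c_*/2$.

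For large $\lambda$, every such $k$ is followed by some $k'\ge2k$ with $\Omega[k']\ge c_*/2$. Otherwise, rescaling a sequence of counterexamples by $k$ would give a solution with $\Omega(1)>0$ and $\Omega(t)\le c_*/2$ for all $t\ge2$. Thus $\Omega[k]\ge c_*/2$ infinitely often, and the upper bound on $\dot x_k$ completes the proof. □

The last lemma passes from clipping to quantization.

**Lemma 6:** Let $\delta>0$, and let scalar sequences satisfy $z_k=z_{k-1}+v_k$ and (4) for $k\ge0$. For a suitable initial value $\hat z_{-1}$, the decoder (1) driven by the same inputs $w_k$ satisfies $|\hat z_k-z_k|\le h[k+1]/2$ for all $k$.

*Proof:* We first find $m_k\in\{-K,\ldots,K\}$ and $\varepsilon_k$ such that

$$\varepsilon_k=\varepsilon_{k-1}+h[k]m_k-v_k,\qquad|\varepsilon_{k-1}|\le h[k]/2.$$

On a finite horizon, set the last error to zero and work backward, taking $m_k$ nearest to $(v_k+\varepsilon_k)/h[k]$. A diagonal subsequence then gives a solution for all $k$.

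Put $\hat z_k=z_k+\varepsilon_k$, and note that $|\varepsilon_k|<h[k]/2$. If $|w_k-z_{k-1}|\le\ell_k$, the quantizer input is $m_k-\varepsilon_k/h[k]$, so its output is $m_k$. If $w_k-z_{k-1}>\ell_k$, the recursion forces $m_k=K$ and $\varepsilon_{k-1}=\varepsilon_k$. The input then exceeds $K-1/2$, so the output is again $m_k$. The negative case is symmetric. □

### 3.3 Reversibility Criterion

We first state the criterion in a setting without gradients or rounding.

**Theorem 2:** Let Assumption 2 hold and let $0<d\le1$. Consider (3) and (4) with $g_k=0$ and a constant range $\ell_k=\ell>0$. We have $w_k\to(\pi^\top w_0)\mathbf 1$ for every initial state if and only if $A$ is reversible. If $A$ is not reversible, some initial state gives $\limsup_kk^{-2}\mathrm{osc}(w_k)>0$.

*Proof:* Let $A$ be reversible, and define $W_k$ as in Theorem 1 with $\Psi_k(u)=|u|$. In the notation of that proof, $v/\ell$ is a subgradient of $|\cdot|$ at $u'$. Thus $\ell(|u'|-|u|)\le v(u'-u)$, and (5) gives

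$$W_{k+1}\le W_k-\sum_i\pi_ia_{ii}v_{k+1,i}^2.$$

Hence $v_k\to0$, and eventually $z_k=w_k$ and $w_{k+1}=Pw_k$. Since $P$ is primitive and $\pi^\top w_k$ is conserved, the stated limit follows.

Let $A$ be nonreversible, and take $\delta=0$. Lemma 4, or Lemma 5 with $k_0=0$, provides an auxiliary trajectory with $\limsup_kk^{-2}\|x_k\|>0$. By (9), it satisfies (4) at every agent. We extend it backward to time zero by setting $w_k=w_{k+1}+\Lambda z_k$ and solving for $z_{k-1}$. This is possible because $u\mapsto u-\mathrm{sat}_\ell(u)$ is onto. Finally, $x_k\in\mathbf 1^\perp$ has a positive and a negative entry of order $\|x_k\|$, so (8) gives the claim. □

We now prove the divergence theorem for the algorithm of [1].

**Theorem 3:** Let Assumptions 2 and 3 hold, let $p\ge2$ and $K\ge1$, and suppose that $A$ is not reversible. There are bounded $C^\infty$ functions $f_i$ with bounded gradients, and an initial state, for which (1) and (2) give

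$$\limsup_{k\to\infty}\frac{\mathrm{osc}(w[k])}{k^{2-\delta}}>0,\qquad\limsup_{k\to\infty}\frac{\mathrm{osc}(w^Q[k])}{k^{1-\delta}}>0.\tag{21}$$

In cases (I) and (II) of Lemma 1, and in particular for bidirectional links, the functions can be chosen to satisfy Assumption 1 with any prescribed $C_g>dH/\alpha_0$.

*Proof:* Lemmas 2, 4, and 5 give an auxiliary trajectory satisfying (17). In case (III), $\beta$ is some finite number by (9). In the other cases, $\beta$ and $1/k_0$ can be arbitrarily small. The growth of $x_k$ implies $\limsup_kk^{\delta-1}\|\dot x_k\|>0$. Hence, by (8), this trajectory has the growth stated in (21).

We first make the agents in $\mathcal S$ obey their range. Let $\eta_k=C_1\delta/(k+1+C_1\delta)$. Keep $(w',z')=(w,z)$ on $\mathcal B$, and set

$$w'_{k,\mathcal S}=z'_{k,\mathcal S}=z_{k,\mathcal S}+\sum_{j>k}\eta_jv_{j,\mathcal S}.$$

By (9), the new increments $(1-\eta_k)v_{k,\mathcal S}$ are bounded by $\ell_k$, so (4) holds at every agent. Summation by parts and (17) give $\|z'_k-z_k\|_\infty\le C\beta\ell_k$. Thus $(w',z')$ satisfies (3) with an input obeying

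$$\|g'_k\|_\infty\le C\Big(\beta+\frac1{k_0+1}\Big)\ell_k.$$

Extend this trajectory backward with $g'_k=0$, as in Theorem 2.

Next, apply Lemma 6 to each agent. The pair $(w',\hat z)$ satisfies (3) with the actual quantizer and the input $\hat g_k=g'_k+\Lambda(\hat z_k-z'_k)$. It still has the growth (21). For $\zeta_k=-\hat g_k/\alpha[k]$, we have

$$\|\zeta_k\|_\infty\le\frac{dH}{\alpha_0}+C\Big(\beta+\frac1{k_0+1}\Big).\tag{22}$$

It remains to realize $\zeta_k$ by gradients. We use the second component as a clock. For $\epsilon>0$, let $c_0=0$ and $c_{k+1}=c_k+\epsilon\alpha[k]/(1+c_k^2)$. This sequence increases strictly to infinity. Choose $\rho_k\in(0,1]$ so that the intervals $[c_k-\rho_k,c_k+\rho_k]$ are disjoint.

Let $\phi\in C^\infty(\mathbb R^2)$ be supported in the unit disc, with $\nabla\phi(0)=(1,0)^\top$ and $\|\nabla\phi\|\le1$. One example is $\phi(u)=u_1\chi(\log\|u\|)$, where the smooth function $\chi$ equals one near $-\infty$, vanishes on $[0,\infty)$, and has slope in $[-1,0]$. For $u\in\mathbb R^p$, define

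$$f_i(u)=-\epsilon\arctan u_2+\sum_{k\ge0}\zeta_{k,i}\,\rho_k\,\phi\Big(\frac{u_1-w'_{k,i}}{\rho_k},\frac{u_2-c_k}{\rho_k}\Big).$$

The supports are disjoint and locally finite. Hence $f_i$ is bounded and smooth, and $\|\nabla f_i\|\le\epsilon+\sup_k\|\zeta_k\|_\infty$.

Start the first components at $(w'_0,\hat z_{-1})$ and all other components at zero. The agents agree in the other components, so the consensus term vanishes there. By induction, $w_i[k]=(w'_{k,i},c_k,0,\ldots,0)^\top$. This proves (21). The last assertion follows from (22) by taking $\beta$, $1/k_0$, and $\epsilon$ small. □

The orders in (21) cannot be exceeded, because (3) always gives $z_k=O(k^{1-\delta})$ and $w_k=O(k^{2-\delta})$. Theorems 1 and 3 together give the following result.

**Corollary 1:** Let Assumptions 2 and 3 hold and let $p\ge2$.

(a) Suppose that $\delta>1/2$. Then $\mathrm{osc}(w^Q[k])\to0$ for all initial states and all differentiable objective functions with bounded gradients if and only if $A$ is reversible.

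(b) Suppose that $\delta\le1/2$, that the links are bidirectional, and that $dH<\alpha_0C_g<(\pi_{\min}/2-d)KH$. Then $\mathrm{osc}(w[k])\to0$ for all initial states and all objective functions satisfying Assumption 1 if and only if $A$ is reversible.

On the directed triangle, neither the objective functions nor the decoder states have to be specially chosen.

**Theorem 4:** Let Assumptions 1–3 hold with $n=3$ and $a_{21}=a_{32}=a_{13}=0$, and let $w_i^Q[-1]=0$ for all $i$. Fix $u\in\mathbb R^3$ with $\pi^\top u=0$ and no zero entries. If the first component of $w_i[0]$ is $\rho u_i$ for each $i$ and $\rho$ is sufficiently large, then (21) holds.

*Proof:* Here $L=m_0M$, with $M$ as in case (III). For the first component, put

$$x_k=\frac{\Pi(w_k-\sum_{j<k}g_j)}{m_0KH},\qquad\dot x_k=-\frac{Mz_{k-1}}{KH}.$$

Both $z_k$ and $\sum_{j<k}g_j$ are $O((k+1)^{1-\delta})$, uniformly in $\rho$. Hence this is a relay sequence whose constant does not depend on $\rho$. Lemma 5 gives the growth of $x_k$, and therefore that of $\dot x_k$, which proves (21). □

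**Remark 1:** Theorem 1(a) concerns the decoded estimates only and makes no claim about the private estimates $w_i[k]$. In Theorem 3, the initial decoder values may be nonzero, and we do not show that the gradients are globally Lipschitz, as is assumed in [1]. Theorem 4 has neither of these two limitations.

**Remark 2:** The results are consistent with [5], [6], where the initial states and parameters are restricted so that saturation never occurs. They do not apply to modified updates or to encoders that zoom out [2], [9].

## 4. Numerical Example

This section evaluates the criterion for three agents. The conclusions follow from the theorems and do not rely on simulation. For $0\le\epsilon<0.1$, consider the doubly stochastic matrix

$$A_\epsilon=\begin{bmatrix}0.5&0.2+\epsilon&0.3-\epsilon\\0.2-\epsilon&0.7&0.1+\epsilon\\0.3+\epsilon&0.1-\epsilon&0.6\end{bmatrix}.$$

All links are bidirectional, and the parameters in Lemma 1 are $\sigma=1/2+5\epsilon$ and $\tau=1/2-5\epsilon$. We take $p=2$, $K=H=C_g=1$, $d=0.05$, $\alpha_0=0.1$, and $\delta=1/2$. The condition of Corollary 1(b) holds, since $0.05<0.1<1/6-0.05$.

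For $\epsilon=0$, the three-level algorithm has disagreement $O(k^{-1/2})$ for every initial state and all objective functions satisfying Assumption 1. For every $\epsilon>0$, however small, some instance in the same class has disagreement at least $ck^{3/2}$ infinitely often. Without the encoder, the consensus iteration converges geometrically in both cases.

## 5. Conclusions

We characterized the fixed, strongly connected networks on which a saturating encoder preserves global consensus. Reversibility is necessary and sufficient for the consensus iteration with a clipping encoder of constant range. It is also necessary and sufficient for quantized gradient descent in the two regimes of Corollary 1. For every nonreversible weight matrix, we constructed an instance that diverges at the largest possible order. It remains open whether such an instance always exists with globally Lipschitz gradients, and whether divergence occurs from a set of initial states of positive measure on every nonreversible network.
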